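# The golden angle is the asymptotically best constant increment for ART on the disc when 4/5 ≤ ω < 2

Claude

*Autonomous unpublished manuscript*

**Summary.** ART is applied to complete parallel projections of a function on the disc, the direction advancing by a fixed angle $\pi\alpha$ at each step. Increments are compared by their worst normalized rate of convergence at high frequencies. For every relaxation parameter $\omega\in[4/5,2)$ this rate is largest exactly when $\alpha$ is equivalent to the golden ratio, and the maximum is isolated. For all $\omega\in(0,2)$ the rate is determined, up to absolute factors, by $\omega$ and the Markov constant of $\alpha$. With $\omega=3/5$ the golden rate exceeds the best root-mean-square rate of independent uniform directions by at least 30 per cent.

*Subject classification.* AMS(MOS) 65F10, 65R32, 11J06

## 1 Introduction

This paper deals with the order in which the Algebraic Reconstruction Technique (ART) should visit the views of a tomographic problem. Let $\mathcal H$ be the complex $L^2$ space of the unit disc. Let $R_t$ assign to a function its integrals over the chords perpendicular to $(\cos\pi t,\sin\pi t)$. Given directions $t_j$, data $f_j$ and $\omega\in(0,2)$, the iteration is

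$$x^{(j+1)}=x^{(j)}+\omega R_{t_j}^\dagger\,(f_j-R_{t_j}x^{(j)}),\qquad j=0,1,\dots.$$

The orthogonal projector $P_t=R_t^\dagger R_t$ replaces a function by its mean on each chord. For consistent data, $N$ steps multiply the error by

$$A_N=(I-\omega P_{t_{N-1}})\cdots(I-\omega P_{t_0}).\tag{1.1}$$

Elsner, Koltracht and Lancaster [EKL] stress that orderings and relaxation parameters should be judged by a spectral radius, and not by a bound for the norm of one sweep. Norm bounds for tomography go back to [SSW] and [HS] (see also [Na]). The general theory now includes random orderings [SV], [OZ], bounds for cyclic sweeps that are sharp in the worst case [YD], and spectral studies [HH].

The orderings used in practice rest on geometric reasoning and experiment [HM], [GG], [MYC]. The simplest is a constant increment, $t_j=j\alpha$, and Köhler [Ko] proposed taking the golden ratio $\varphi=(1+\sqrt5)/2$. This number is known to be extremal for the *spacing* of the points $j\alpha$ modulo 1 (see [Ca], [GL]). We know of no earlier proof that any increment is optimal for the *convergence* of ART. Good spacing alone does not give such a proof, because distant views interact through a kernel that is not absolutely summable.

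Let $V_k$ consist of the polynomials of degree at most $k-1$ that are orthogonal in $\mathcal H$ to all polynomials of degree less than $k-1$. These spaces decompose $\mathcal H$ and reduce every $P_t$, and $k$ plays the role of a frequency. Since $\dim V_k=k$ and each step acts on one dimension of $V_k$, the natural unit of time on $V_k$ is $k$ steps. For $t_j=j\alpha$ we therefore put

$$\gamma_k=\lim_{N\to\infty}\|A_N|V_k\|^{1/N},\qquad \Lambda(\alpha,\omega)=\liminf_{k\to\infty}\,k\log(1/\gamma_k).\tag{1.2}$$

Section 6 shows that $\Lambda$ also governs the error after finitely many steps, uniformly in the frequency.

Two irrational numbers are *equivalent* if their continued fractions have a common tail. Our main result, Theorem 2, is an analogue for ART of Hurwitz's theorem on rational approximation. For $4/5\le\omega<2$, all numbers equivalent to $\varphi$ have the same rate, and

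$$\sup\{\Lambda(\alpha,\omega):\ \alpha\text{ not equivalent to }\varphi\}<\Lambda(\varphi,\omega).$$

Our second topic is the joint effect of increment and relaxation. Write

$$\sigma=\frac{2-\omega}{\omega},\qquad \nu=\nu(\alpha)=\liminf_{q\to\infty}\,q\operatorname{dist}(q\alpha,\mathbb Z).$$

We call $\nu$ the Markov constant of $\alpha$. Theorem 1 shows that $\Lambda$ is comparable with $\min\{\sigma\nu^2,1/\sigma\}$ for all $\alpha$ and $\omega$. Thus suitable underrelaxation improves a rate of order $\nu^2$ to one of order $\nu$.

Section 2 reduces the problem to a scalar equation, and Section 3 locates its roots. The theorems are proved in Sections 4 and 5 and discussed in Section 6. An estimate for cotangent sums is left to the Appendix.

## 2 A scalar equation for $\gamma_k$

We use the following facts from [LS] (see also [HS]). Let $U_{k-1}$ be the Chebyshev polynomial of the second kind, and let $u_k(t)$ be the function $\pi^{-1/2}U_{k-1}(s_1\cos\pi t+s_2\sin\pi t)$ of $(s_1,s_2)$. Then $u_k(t)\in V_k$, the functions $u_1(t),u_2(t),\dots$ form an orthonormal basis of $\operatorname{Im}P_t$, and

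$$\langle u_k(t),u_k(t')\rangle=\frac{\sin k\pi(t-t')}{k\sin\pi(t-t')}.$$

Hence $V_k$ can be identified with $\mathbb C^k$ so that $u_k(t)=k^{-1/2}(e^{i\pi(k-1-2l)t})_{l=0}^{k-1}$. Put

$$U=\operatorname{diag}[e^{2\pi il\alpha}]_{l=0}^{k-1},\qquad \mathbf e=k^{-1/2}(1,\dots,1)^T,\qquad T_k=U(I-\omega\mathbf e\mathbf e^*).$$

On $V_k$ we have $P_{j\alpha}=U^{-j}\mathbf e\mathbf e^*U^j$, and so

$$A_N|V_k=U^{-N}T_k^N.\tag{2.1}$$

Thus $\gamma_k$ is the spectral radius of $T_k$. Since $|\det T_k|=|1-\omega|$,

$$\Lambda(\alpha,\omega)\le\log\frac1{|1-\omega|}=\log\frac{\sigma+1}{|\sigma-1|}.\tag{2.2}$$

If $\alpha$ is rational and $k$ is large, $U$ has an eigenvector orthogonal to $\mathbf e$, so that $\Lambda=\nu=0$. In the proofs we may therefore take $\alpha$ irrational. Define

$$X_k=\{\pi k(l\alpha+j):0\le l<k,\ j\in\mathbb Z\},\qquad \Phi_k(z)=\sum_{t\in X_k}\frac1{z-t}=\frac1k\sum_{l=0}^{k-1}\cot\Big(\frac zk-\pi l\alpha\Big).$$

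Sums of this kind are always taken symmetrically. Note that

$$-\operatorname{Im}\Phi_k(z)=\operatorname{Im}z\sum_{t\in X_k}|z-t|^{-2}.\tag{2.3}$$

A *root* will mean a solution of $\Phi_k(z)=-i\sigma$. By (2.3), all roots lie in the upper half-plane.

The first lemma is a standard rank-one computation. The use of a Cauchy transform to study Kaczmarz's method along a stationary sequence is due to Kwapień and Mycielski [KM].

**Lemma 1.** *We have $k\log(1/\gamma_k)=2\min\{\operatorname{Im}z: z\text{ a root}\}$, where an empty minimum is $\infty$.*

*Proof.* We have $\det(\lambda-T_k)=D(\lambda)\det(\lambda-U)$, where, for $\lambda=e^{2iz/k}$,

$$D(\lambda)=1+\omega\mathbf e^*(\lambda-U)^{-1}U\mathbf e=\frac\omega2\big(\sigma-i\Phi_k(z)\big).\tag{2.4}$$

The eigenvalues of $U$ are simple and are poles of $D$, so they are not eigenvalues of $T_k$. The nonzero eigenvalues of $T_k$ are therefore the numbers $e^{2iz/k}$ with $z$ a root. □

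We also need some classical facts (see [Ca, Chapters I and II]). Let $p_n/q_n$ be the convergents of $\alpha$ and $\varepsilon_n=|q_n\alpha-p_n|$. Then $\varepsilon_n<1/q_{n+1}$, $\nu=\liminf q_n\varepsilon_n$, and

$$\operatorname{dist}(l\alpha,\mathbb Z)\ge\varepsilon_n\qquad(0<l<q_{n+1}).\tag{2.5}$$

In particular, if $\nu'<\nu$ and $k$ is large, the points of $X_k$ are at least $\pi\nu'$ apart. Equivalence preserves $\nu$ and is generated by $\alpha\mapsto\alpha+1$, $-\alpha$ and $1/\alpha$. Finally, $\nu=1/\sqrt5$ for numbers equivalent to $\varphi$, and $\nu\le1/\sqrt8$ for all others.

## 3 Location of the roots

Two close points of $X_k$ force a root to lie near the real axis. For $\omega=1$ the nonzero eigenvalues of $T_k$ are the nonzero critical points of $\det(\lambda-U)$, and an expansion for small gaps is given in [DFF]. We need an inequality that holds for gaps of moderate size.

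**Lemma 2.** *Let $t_0\pm a\in X_k$, $0<y\le a$ and $\sigma y<1$. Let $\theta\ge0$ be such that the sum of $|z-t|^{-2}$ over the other points of $X_k$ exceeds $\theta$ whenever $\operatorname{Im}z=y$ and $|\operatorname{Re}z-t_0|\le a$. If*

$$\sigma\le\frac{2y}{a^2+y^2}+\theta y,$$

*then there is a root with $\operatorname{Im}z<y$.*

*Proof.* Take $t_0=0$ and consider the rectangle $|\operatorname{Re}z|<a$, $0<\operatorname{Im}z<y$. Put $c=a^2+y^2$. At a point $z=u+iy$ of the upper side,

$$\frac1{|z-a|^2}+\frac1{|z+a|^2}=\frac{2(u^2+c)}{(u^2+c)^2-4a^2u^2}\ge\frac2c,$$

because $u^2+c\le4a^2$. So $-\operatorname{Im}\Phi_k>\sigma$ on that side. On the vertical sides $-\operatorname{Im}\Phi_k\ge1/y>\sigma$. Choose $\sigma'>\sigma$ such that $-\operatorname{Im}\Phi_k\ge\sigma'$ on these three sides.

Let $\Omega$ be the part of the rectangle where $-\operatorname{Im}\Phi_k<\sigma'$. It is open, and it is nonempty by (2.3). The function $\Phi_k$ maps $\Omega$ into the strip $-\sigma'<\operatorname{Im}w<0$. As $z$ approaches $\partial\Omega$, the value $\Phi_k(z)$ leaves every compact subset of this strip. The image is therefore both open and closed in the strip, and so contains $-i\sigma$. □

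If $\sigma a<1$, the lemma applies with

$$\theta=0,\qquad y=\frac{\sigma a^2}{1+\sqrt{1-\sigma^2a^2}}<a.\tag{3.1}$$

For $k=q_n+1$, the indices $l=0$ and $l=q_n$ supply a pair with $2a=\pi k\varepsilon_n$. Letting $q_n\varepsilon_n\to\nu$ along a subsequence, we obtain

$$\Lambda(\alpha,\omega)\le\frac{\sigma\pi^2\nu^2}{2+\sqrt{4-\sigma^2\pi^2\nu^2}}\qquad\text{if }\pi\sigma\nu<2.\tag{3.2}$$

To keep the roots away from the axis we must control both the gaps and the numbers

$$H(t_0)=\sum_{t\in X_k,\ t\ne t_0}\frac1{t_0-t},\qquad t_0\in X_k.$$

**Lemma 3.** *Suppose that the points of $X_k$ are at least $d$ apart and that $|H|\le h$ on $X_k$. Put $b=\pi/d$ and $K=b^2+h^2+\sigma^2$. Let $y$ be the imaginary part of a root.*

(i) *We have*
$$2y\ge\frac{4\sigma}{K+\sqrt{K^2-4b^2\sigma^2}}\ge\frac{2\sigma}K.$$

(ii) *If $h=1/d$ and $\sigma d\le2.11$, then $\tanh2by\ge2b\sigma/K$.*

*Proof.* Write $X$ and $\Phi$ for $X_k$ and $\Phi_k$. Translation and reflection of $X$ preserve the hypotheses and the imaginary parts of the roots. So let the root be $z=u+iy$, where $u\ge0$ and $0$ is a point of $X$ nearest to $u$. Then

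$$\Phi(z)=\frac1z+H(0)+\sum_{t\ne0}\Big(\frac1{z-t}+\frac1t\Big).\tag{3.3}$$

The $j$th point on either side of $0$ has $|t|\ge jd$. We compare $\Phi$ term by term with $\Psi(z)=b\cot bz$, the corresponding function for the set $d\mathbb Z$.

(i) Suppose first that $u>0$. We claim that

$$|\Phi'(u)|\le b^2+(|\Phi(u)|+h)^2.\tag{3.4}$$

If $u\ge d/2$, then $|\Phi'(u)|\le\sum_{j\in\mathbb Z}((j+\frac12)d)^{-2}=b^2$. If $u<d/2$, then $|\Phi'(u)|\le|\Psi'(u)|=b^2+\Psi(u)^2$. At the point $u$ the terms of the sum in (3.3) are $-u/(t(t-u))$, so $0<\Psi(u)\le\Phi(u)+h$. This proves (3.4).

By the Cauchy–Schwarz inequality and (2.3), as in Julia's lemma,

$$\Phi(u)^2+\sigma^2=|\Phi(z)-\Phi(u)|^2=y^2\Big|\sum_t\frac1{(z-t)(u-t)}\Big|^2\le\sigma y\,|\Phi'(u)|.$$

Hence

$$\sigma y\ge\mu:=\inf_{v\in\mathbb R}\frac{v^2+\sigma^2}{b^2+(v+h)^2}.\tag{3.5}$$

This holds for $u=0$ as well, since then $\sigma y\ge1\ge\mu$ by (2.3). The number $\mu$ is the smaller solution of $b^2\mu^2-K\mu+\sigma^2=0$, which gives (i).

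(ii) Rescale so that $d=h=1$, $b=\pi$ and $\sigma\le2.11$. Suppose that

$$\tanh2\pi y<\frac{2\pi\sigma}{\pi^2+1+\sigma^2}.\tag{3.6}$$

The right side is less than $0.866$, so $y<0.21$. If $u\ge\frac12$, then (2.3) gives

$$\sigma\le\sum_{j\in\mathbb Z}\frac y{(j+\frac12)^2+y^2}=\pi\tanh\pi y.$$

This implies $\tanh2\pi y\ge2\pi\sigma/(\pi^2+\sigma^2)$, contrary to (3.6). Thus $u<\frac12$.

Write $\Psi(z)=\xi-i\eta$. Then $\xi\ge0$ and

$$\tanh2\pi y=\frac{2\pi\eta}{\pi^2+\xi^2+\eta^2}.\tag{3.7}$$

From (2.3) we get $y/|z|^2\le\sigma\le\eta$. Also $\sum_{j\ne0}(j-u)^{-2}\le\pi^2-4$, so $\eta\le\sigma+(\pi^2-4)y<3.35$. Therefore

$$\sigma\le\eta,\qquad \sigma\eta<\pi^2+1.\tag{3.8}$$

Moreover $u\ge y$, since $y/|z|^2\le\sigma$ and $\sigma y<\frac12$.

We now show that $\xi\le1$. Let $g(t)=\operatorname{Re}(z-t)^{-1}+1/t$, so that

$$t^2g'(t)=\operatorname{Re}(1-z/t)^{-2}-1.$$

For $t\le-1$ this is at most $0$. For $t\ge1$ write $z/t=v+iw$ and $r=|1-z/t|^2$. Then $0<w\le v\le\frac12$ and $w\le\frac14$, whence

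$$r(1-r)\ge(1-v)^2\cdot2v(1-v)\ge2\min\{v^2,\tfrac1{16}\}\ge2w^2.$$

Since $\operatorname{Re}(1-z/t)^{-2}=(r-2w^2)/r^2$, we get $g'(t)\ge0$.

Thus on both half-lines $g$ is nondecreasing in $|t|$. Taking real parts in (3.3) gives $0\ge\xi+H(0)$, so $\xi\le1$. Now (3.7) and (3.8) yield

$$\tanh2\pi y\ge\frac{2\pi\eta}{\pi^2+1+\eta^2}\ge\frac{2\pi\sigma}{\pi^2+1+\sigma^2},$$

which contradicts (3.6). □

The last lemma of this section allows us to work with approximate roots.

**Lemma 4.** *Let $\nu>0$. Suppose that, along a sequence $k\to\infty$, there are points $z_k$ with $\operatorname{Im}z_k\to y\in(0,\infty)$ and $\Phi_k(z_k)\to-i\sigma$. Then $\Lambda(\alpha,\omega)\le2y$.*

*Proof.* The functions $g_k(z)=\Phi_k(z+\operatorname{Re}z_k)$ map the upper half-plane into the lower one. So a subsequence converges locally uniformly to a holomorphic function $g$ with $g(iy)=-i\sigma$.

The poles of $g_k$ are at least $d$ apart, for a fixed $d>0$. Some $u_k\in[0,d]$ is then at distance at least $d/2$ from all of them, and $|\operatorname{Im}g_k(u_k+i\eta)|\le\pi^2\eta/d^2$ for $\eta>0$. Taking $\eta$ small shows that $g$ is not constant. By Rouché's theorem the functions $g_k+i\sigma$ of the subsequence have zeros tending to $iy$. Now apply Lemma 1. □

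## 4 Arbitrary increments

Put $c(t)=\pi\cot\pi t=\sum_j(t+j)^{-1}$ and $S(m)=\sum_{l=1}^mc(l\alpha)$. At a point $t_0\in X_k$ with index $l$,

$$H(t_0)=\frac{S(l)-S(k-1-l)}{\pi k}.\tag{4.1}$$

Such cotangent sums have been studied before (see [Lu], and [Kn] for the golden case). We derive the explicit bounds that we need.

**Theorem 1.** *For every real $\alpha$ and every $\omega\in(0,2)$,*

$$\tfrac23\min\{\sigma\nu^2,1/\sigma\}\le\Lambda(\alpha,\omega)\le7\min\{\sigma\nu^2,1/\sigma\}.\tag{4.2}$$

*Furthermore, equivalent numbers have the same value of $\Lambda(\cdot,\omega)$.*

*Proof.* If $\pi\sigma\nu<2$, the upper bound follows from (3.2). Otherwise $\sigma\ge2\sqrt5/\pi>1.42$, and (2.2) gives $\Lambda\le2.5/\sigma$. The minimum in (4.2) is then at least $4/(\pi^2\sigma)$, so the upper bound holds again.

For the lower bound let $0<\nu'<\nu$ and $q_n\le m<q_{n+1}$. Consider the numbers $l\alpha+j$ with $m-q_n<l\le m$ and $j\in\mathbb Z$. Since $\varepsilon_n<1/q_n$, exactly one of them lies in each cell of a partition of $\mathbb R$ into intervals of length $1/q_n$.

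Let $t_i$ and $-t_i'$ be the $i$th of these numbers to the right and to the left of $0$. Both $t_i$ and $t_i'$ lie between $(i-2)/q_n$ and $(i+1)/q_n$, and both are at least $\varepsilon_n$ by (2.5). Hence $t_{i+3}\ge t_i'$ and $t'_{i+3}\ge t_i$, and

$$|S(m)-S(m-q_n)|=\Big|\sum_{i\ge1}\Big(\frac1{t_i}-\frac1{t_i'}\Big)\Big|\le\frac3{\varepsilon_n}.$$

For large $n$ this is at most $3q_n/\nu'$. Iteration gives $|S(m)|\le3m/\nu'+O(1)$. By (4.1), Lemma 3(i) applies for large $k$ with $b=h=1/\nu'$. Letting $\nu'\to\nu$, we find $\Lambda\ge2\sigma/(\sigma^2+2\nu^{-2})$, which implies the lower bound.

For the last assertion we may assume $\nu>0$, so that $0<\Lambda<\infty$. Replacing $\alpha$ by $\alpha+1$ or $-\alpha$ does not change $\gamma_k$. By symmetry it remains to prove $\Lambda(\alpha,\omega)\le\Lambda(1/\alpha,\omega)$ for $\alpha>0$.

Take roots $z'$ for the increment $1/\alpha$, in dimensions $k'\to\infty$, with $2\operatorname{Im}z'\to\Lambda(1/\alpha,\omega)$. Put $w=-\alpha\overline{z'}/(\pi k')$ and $u=\operatorname{Re}w$. The equation for $z'$ becomes

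$$\sum_{t\in G}\frac1{w-t}=-\frac{i\sigma\pi k'}\alpha,\qquad G=\{l\alpha-j:l\in\mathbb Z,\ 0\le j<k'\}.$$

Let $J$ be the set of integers $l$ with $-\frac12<l\alpha-u<k'-\frac12$. It consists of $k=k'/\alpha+O(1)$ consecutive integers. The set $E=\{l\alpha-j:l\in J,\ j\in\mathbb Z\}$ coincides with $G$ on the interval $|t-u|<\frac12$, because there $j$ is the integer nearest to $l\alpha-u$.

For each of $E$ and $G$, the points with $|t-u|\ge\frac12$ contribute $o(k)$ to the sum of $1/(w-t)$. Indeed, replacing $w$ by $u$ changes their contribution by $O(k\operatorname{Im}w)=O(1)$. What remains is a sum of $O(k)$ consecutive values of a fixed function along an irrational rotation. This function is bounded, odd, piecewise continuous and periodic, with period $1$ for $E$ and $\alpha$ for $G$. By Weyl's equidistribution theorem the sum is $o(k)$, uniformly in the starting point.

Thus $\sum_{t\in E}(w-t)^{-1}=-i\sigma\pi k+o(k)$. The set $\pi kE$ is a translate of $X_k$, and $2\pi k\operatorname{Im}w\to\Lambda(1/\alpha,\omega)$. Lemma 4 completes the proof. □

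## 5 The golden angle

Let $F_n$ be the Fibonacci numbers, with $F_1=F_2=1$. The following lemma is proved in the Appendix.

**Lemma 5.** *Let $\alpha=\varphi$. For all large $n$, and all integers $m,m'\ge0$ with $m+m'<F_{n+1}$, we have $|S(m)-S(m')|\le\varphi^n$.*

**Theorem 2.** *Let $4/5\le\omega<2$. Then $\Lambda(\alpha,\omega)\le\Lambda(\varphi,\omega)$ for every real $\alpha$, with equality if and only if $\alpha$ is equivalent to $\varphi$. The supremum of $\Lambda(\alpha,\omega)$ over all other $\alpha$ is strictly less than $\Lambda(\varphi,\omega)$.*

*Proof.* The hypothesis means that $0<\sigma\le3/2$. By Theorem 1, only the last sentence needs proof.

First let $\alpha=\varphi$ and $F_n<k\le F_{n+1}$. Then $k>\varphi^n/\sqrt5$. By (2.5), the points of $X_k$ are at least $\pi k\varphi^{-n}>d:=\pi/\sqrt5$ apart. By (4.1) and Lemma 5, $|H|\le1/d$ for large $k$. Since $\sigma d<2.11$, Lemma 3(ii) gives

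$$\Lambda(\varphi,\omega)\ge L(\sigma):=\frac1{\sqrt5}\operatorname{artanh}\frac{2\sqrt5\,\sigma}{\kappa+\sigma^2},\qquad \kappa=5+\frac5{\pi^2}=5.5066\ldots\tag{5.1}$$

Differentiation shows that, for $\sigma\le3/2$,

$$\frac2{L'(\sigma)}=\kappa-\sigma^2+\frac{4(\kappa-5)\sigma^2}{\kappa-\sigma^2}\le\kappa-0.377\sigma^2.$$

Hence $L'(\sigma)\ge2/\kappa+0.754\sigma^2/\kappa^2$, and

$$\Lambda(\varphi,\omega)\ge0.363\,\sigma+0.008\,\sigma^3.\tag{5.2}$$

Now let $\alpha$ be irrational and not equivalent to $\varphi$, so that $\nu^2\le1/8$. If $\sigma\le5/4$, then (3.2) gives $\Lambda(\alpha,\omega)\le0.359\,\sigma$, and we are done. If $5/4\le\sigma\le3/2$, the right side of (5.2) is at least $0.3755\,\sigma$. It therefore suffices to prove

$$\Lambda(\alpha,\omega)\le0.374\,\sigma.\tag{5.3}$$

Take $k=q_n+1$ and the pair $t_0\pm a$ used for (3.2). Since $\pi^2/32<0.3085$, there are infinitely many $n$ with $a^2\le0.3085$. For these $n$ we have $a<0.56$ and $\sigma a<1$. Put $y=0.187\,\sigma$, so that $y^2<0.0787$ and $\sigma y<1$. If $a<y$, then (3.1) already supplies a root with imaginary part less than $y$.

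Suppose that $y\le a$. The identity

$$l\alpha-i=\frac{lp_n-iq_n}{q_n}+\frac l{q_n}(q_n\alpha-p_n)\qquad(0\le l<q_n,\ i\in\mathbb Z)$$

shows that, for each integer $j\ne0$, a further point of $X_k$ lies within $a$ of $t_0+j\pi k/q_n$. Taking three terms and bounding the rest by an integral, we find

$$2\sum_{j\ge1}\frac1{(\pi j+1.12)^2+0.08}>0.21.$$

Since $k/q_n\to1$, we may use $\theta=1/5$ in Lemma 2 when $n$ is large. Finally,

$$\frac{2y}{a^2+y^2}+\frac y5\ge\sigma\Big(\frac{0.374}{0.3872}+0.0374\Big)>\sigma.$$

So again there is a root with imaginary part less than $y$, and Lemma 1 gives (5.3). □

## 6 Discussion of the theorems

(a) The matrices $T_k$ are not normal in general, so their spectral radii might hide transients that grow with $k$. This does not happen.

**Proposition.** *If $0<\rho<\Lambda(\alpha,\omega)$, there are $C$ and $k_0$, depending on $\alpha$, $\omega$ and $\rho$, such that*

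$$\|A_N|V_k\|\le Ce^{-\rho N/k}\qquad(k\ge k_0,\ N\ge0).$$

*No such estimate holds with $\rho>\Lambda(\alpha,\omega)$.*

*Proof.* The last statement follows from (1.2). For the first, note that $\nu>0$ by Theorem 1. Put $r=e^{-\rho/k}$, so that $\gamma_k<r<1$ for large $k$. By Lemma 4 and (2.4), there is a $\delta>0$ such that $|D(\lambda)|\ge\delta$ on $|\lambda|=r$ for all large $k$.

For $v\in\mathbb C^k$ let $c_j=\mathbf e^*T_k^jv$. Apply Parseval's formula on this circle to the identity

$$\mathbf e^*(\lambda-T_k)^{-1}v=D(\lambda)^{-1}\,\mathbf e^*(\lambda-U)^{-1}v.$$

The result is

$$\sum_{j\ge0}|c_j|^2r^{-2j-2}\le\delta^{-2}\sum_{j\ge0}r^{2j}|\mathbf e^*U^{-j-1}v|^2.\tag{6.1}$$

The large sieve inequality [Mo] states that, if the numbers $\theta_l$ are $\epsilon$-separated modulo 1, the sum of $|\sum_lv_le^{2\pi ij\theta_l}|^2$ over $k$ consecutive integers $j$ is at most $(k+1/\epsilon)\|v\|^2$. Here we may take $\epsilon=\nu/(2k)$. So the right side of (6.1) is at most $C^2\|v\|^2$, with $C^2=\delta^{-2}(1+2/\nu)/(1-e^{-2\rho})$.

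Since $\|T_k^jv\|^2-\|T_k^{j+1}v\|^2=\omega(2-\omega)|c_j|^2$ and $T_k^j\to0$,

$$\|T_k^Nv\|^2\le\sum_{j\ge N}|c_j|^2\le C^2r^{2N}\|v\|^2.\qquad\square$$

(b) The rate $\Lambda$ can also be read from the total reconstruction error. Fix $\tau>0$. Let $e_N$ be the supremum of $\|A_Nx\|$ over the images whose components $x_k\in V_k$ satisfy $\sum e^{2\tau k}\|x_k\|^2\le1$. Then $e_N=\sup_ke^{-\tau k}\|T_k^N\|$, and

$$\limsup_{N\to\infty}N^{-1/2}\log e_N=-2\sqrt{\tau\Lambda(\alpha,\omega)}.$$

The inequality $\le$ is trivial if $\Lambda=0$. Otherwise it follows from the Proposition, the bound $\tau k+\rho N/k\ge2\sqrt{\tau\rho N}$, and $\gamma_k<1$ for $k<k_0$. For the reverse inequality let $\rho>\Lambda$, choose arbitrarily large $k$ with $\gamma_k\ge e^{-\rho/k}$, and take $N=\lceil\tau k^2/\rho\rceil$.

For $4/5\le\omega<2$, Theorem 2 therefore identifies the constant increments with the best error exponent on each of these classes.

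(c) For Kaczmarz's original choice $\omega=1$, the bounds (5.1) and (3.2) give

$$0.376<\Lambda(\varphi,1)<0.577,$$

while $\Lambda(\alpha,1)<0.337$ for every $\alpha$ not equivalent to $\varphi$.

(d) Underrelaxation helps even when the data are consistent. By (4.2), $\Lambda(\alpha,1)$ has the order of $\nu^2$, whereas $\sup_\omega\Lambda(\alpha,\omega)$ has the order of $\nu$. For $\nu>0$ the latter order is reached at $\omega=2\nu/(1+\nu)$.

The golden angle itself gains from underrelaxation. By (3.2), $\Lambda(\alpha,\omega)<0.577$ for all $\alpha$ and all $\omega\ge1$. On the other hand, Lemma 3(i) applies to $\varphi$ for every $\omega$, with $b=\sqrt5$ and $h=\sqrt5/\pi$. It gives

$$\Lambda(\varphi,3/5)>0.65,\qquad \Lambda(\varphi,1/2)>0.599.$$

(e) These figures can be compared with other ways of choosing the directions. If the $t_j$ are independent and uniformly distributed modulo 1, then $\mathbb E P_t=I/k$ on $V_k$. Hence

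$$\mathbb E\|A_Nx\|^2=\Big(1-\frac{\omega(2-\omega)}k\Big)^N\|x\|^2\qquad(x\in V_k).$$

This is a case of equality in the analysis of [SV]. In the normalization (1.2), the root-mean-square rate is $\omega(2-\omega)/2\le0.5$. The golden rate at $\omega=3/5$ is at least 30 per cent larger.

For an arbitrary sequence of directions, taking determinants in (1.1) gives $\|A_N|V_k\|\ge|1-\omega|^{N/k}$. So (2.2) limits every ordering. The ratio of the golden lower bound $2\mu/\sigma$ from (3.5) to this limit increases with $\sigma$ for $\sigma>1$, since $\mu$ increases and $\sigma\log\frac{\sigma+1}{\sigma-1}$ decreases. At $\sigma=3$ the ratio exceeds $0.86$. Thus, for each fixed $\omega\le1/2$, the golden angle attains at least 86 per cent of the rate of any sequence of directions.

(f) The cyclic method of [EKL] with $m$ equally spaced views and a stride $p$ prime to $m$ corresponds to $\alpha=p/m$. Then $U^m=I$, and by (2.1) one sweep has spectral radius $\gamma_k^m$ on $V_k$. Since $\gamma_k$ is continuous in $\alpha$, our results describe these cyclic methods in the limit in which first $p/m\to\alpha$ and then $k\to\infty$.

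Theorem 2 compares constant increments only, and we have not determined the exact value of $\Lambda(\varphi,\omega)$. We also do not know whether the golden angle remains the best increment for $\omega<4/5$.

## 7 Appendix

*Proof of Lemma 5.* Put $s_n=(-1)^{n+1}$, so that $F_n\varphi\equiv s_n\varphi^{-n}\pmod1$. Define

$$M_n=\varphi^{-n}\max_{0\le m<F_{n+1}}s_nS(m).$$

We first show that $\limsup M_n<0.8$. Fix a large $n$. Replacing $\alpha=\varphi$ by $-\varphi$ if necessary, we may suppose that $s_n=1$. Write $F=F_{n+1}$ and $\varepsilon=\varphi^{-n-1}$, so that $F\alpha\equiv-\varepsilon$.

The set $E=\{l\alpha+j:0<l<F,\ j\in\mathbb Z\}$ is symmetric about $-\varepsilon/2$, by the substitution $l\mapsto F-l$. By (2.5) and this symmetry, its points adjacent to $0$ are $\varphi\varepsilon$, with $l=F_n$, and $-\varphi^2\varepsilon$. Write its points as $(-\frac12\pm r_j)\varepsilon$ with $0<r_1<r_2<\cdots$. Then $r_1=\varphi+\frac12=\varphi^3/2$.

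A gap of $E$ that is shorter than $1$ has length $|t|$ for some $t\in E$. Positive points of $E$ other than $\varphi\varepsilon$ are at least $2\varphi\varepsilon$, by (2.5). So every gap is either equal to $\varphi\varepsilon$ or at least $\varphi^2\varepsilon$. Crossing a gap of the first kind from left to right raises $l$ by $F_n$. Since $2F_n>F$, such a gap cannot follow another one, nor can it follow the point $\varphi\varepsilon$. As $\varphi+\varphi^2=\varphi^3$, we obtain $r_j\ge j\varphi^3/2$. Hence

$$\varepsilon S(F-1)=\sum_{j\ge1}\frac1{r_j^2-\frac14}\le\sum_{j\ge1}\frac4{\varphi^6j^2-1}=2-\frac{2\pi}{\varphi^3}\cot\frac\pi{\varphi^3}=0.3808\ldots<\varphi^{-2}.$$

That is,

$$S(F-1)<\varphi^{n-1}.\tag{A.1}$$

For $0<l<F$ put

$$\Delta_l=c(l\alpha)-c(l\alpha+\varepsilon)=\sum_{t\in l\alpha+\mathbb Z}\frac\varepsilon{t(t+\varepsilon)}.$$

All terms of this series are positive, and $\Delta_l=\Delta_{F-l}$. For $0\le m<F$ let $m^*=F-1-m$. The substitution $l\mapsto F-l$ gives

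$$S(m)=S(F-1)+S(m^*)-\sum_{l=1}^{m^*}\Delta_l.\tag{A.2}$$

The case $m=0$ shows that $\sum_{0<l<F}\Delta_l=2S(F-1)$.

Let $F_n\le m<F$. Then $m^*<F_{n-1}\le F/2$, so the last sum in (A.2) is at most $S(F-1)$. Thus $S(m)\ge S(m^*)$. Consequently, for all large $n$,

$$\max_{0\le m<F_{n+1}}\big(-s_nS(m)\big)=\varphi^{n-1}M_{n-1}.\tag{A.3}$$

We next bound $S(m)$ from above. If $m^*<F_{n-2}$, then $S(m^*)\le\varphi^{n-4}M_{n-4}$ by (A.3). If $m^*\ge F_{n-2}$, then $S(m^*)\le\varphi^{n-2}M_{n-2}$. In that case the sum in (A.2) includes $l=F_{n-2},F_{n-3},F_{n-4}$. The corresponding points $t=\varphi^3\varepsilon,-\varphi^4\varepsilon,\varphi^5\varepsilon$ contribute

$$\varphi^{n+1}\Big(\frac1{\varphi^3(\varphi^3+1)}+\frac1{\varphi^4(\varphi^4-1)}+\frac1{\varphi^5(\varphi^5+1)}\Big)=(0.1253\ldots)\varphi^n>\frac{\varphi^n}8.$$

For the remaining values $m<F_n$, (A.3) gives $S(m)\le\varphi^{n-2}M_{n-2}$ directly. Together with (A.1) and (A.2), these bounds yield

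$$M_n\le\varphi^{-1}+\max\Big\{\varphi^{-2}M_{n-2}-\frac18,\ \varphi^{-4}M_{n-4}\Big\}.$$

So the sequence $M_n$ is bounded, and

$$\limsup M_n\le\max\Big\{1-\frac\varphi8,\ \frac{\varphi^{-1}}{1-\varphi^{-4}}\Big\}<0.8.$$

For large $n$ we therefore have

$$-0.8\,\varphi^{n-1}\le s_nS(m)\le0.8\,\varphi^n\qquad(0\le m<F_{n+1}).\tag{A.4}$$

Finally let $m+m'<F_{n+1}$ and $m\ge m'$. If $m<F_n$, then (A.4) with index $n-1$ gives

$$|S(m)-S(m')|\le0.8(\varphi^{n-1}+\varphi^{n-2})<\varphi^n.$$

If $m\ge F_n$, then $m'<F_{n-1}$, and (A.4) with indices $n$ and $n-2$ gives

$$-0.8(\varphi^{n-1}+\varphi^{n-2})\le s_n\big(S(m)-S(m')\big)\le0.8(1+\varphi^{-3})\varphi^n<\varphi^n.\qquad\square$$
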